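# Joint Maximum Likelihood Estimation of Marginal and Heterogeneous Treatment Effects Is NP-Hard for Ordinal and Censored Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wüthrich and Hothorn (2026) estimate a marginal treatment effect together with prognostic and predictive covariate effects by maximizing one nonparanormal likelihood. With a probit link and normal covariate margins, the likelihood reduces to a concave one if either the predictive effects or the marginal shift assumption is dropped. We ask whether a fitting algorithm with a guarantee exists when both are kept.

For two arms, a growing number of covariates and an ordinal outcome with $K\ge3$ categories, we determine the best worst-case guarantee in this model. Ignoring the covariates loses at most $\log K$ in log-likelihood per patient. Unless P = NP, no polynomial-time algorithm achieves a smaller constant for all allocation ratios, and none secures a fixed fraction of the attainable gain even under 1:1 allocation. The sign of the estimated marginal effect is also intractable, even when that estimate is large. For every link, the likelihood can have exponentially many local maxima, separated by barriers proportional to the sample size.

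Hardness of approximate maximization extends to interval-censored event times and to right-censored normal outcomes. Binary and uncensored normal outcomes remain tractable under normal covariate margins. The lower bounds concern constructed data sets, which are not drawn from the model.

*Keywords*: covariate adjustment, predictive covariate, transformation model, ordinal outcome, multimodal likelihood, hardness of approximation.

## 1. Introduction

The primary analysis of a randomized trial is specified before the outcomes are seen. If the specification reads "maximum likelihood", the reported effect should be determined by the data, whatever they turn out to be, and not by a starting value. Concavity gives this assurance for the usual regression models for binary, ordinal and censored normal outcomes (Olsen 1978; Pratt 1981). With covariates, however, these models estimate conditional effects.

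Nonparanormal adjusted marginal inference (NAMI; Dandl and Hothorn 2026) keeps the effect marginal by linking a shift model for the outcome to the covariates through a Gaussian copula. Wüthrich and Hothorn (2026) let the copula depend on the treatment arm. Their model, NAMI-HTE, adds predictive effects and covers several outcome types with one likelihood.

The resulting optimization problem is only partly understood. Dandl and Hothorn (2026) point out that NAMI is convex for Cohen's $d$ with normal covariates. Hothorn (2024, Theorems 1 and 2) shows that the negative nonparanormal log-likelihood is biconvex in its density form and need not be convex in its probability form, and he proposes convex approximations. Those results concern particular parameterizations. They leave room for a better parameterization or an efficient global algorithm.

Other models show that the matter can go either way. The likelihoods of seemingly unrelated regressions and of the Behrens–Fisher problem can have several stationary points (Drton and Richardson 2004; Buot, Hoşten and Richards 2007), yet the latter has a global algorithm with complexity guarantees (Belloni and Didier 2008). For Gaussian mixtures, maximum likelihood is NP-hard (Tosh and Dasgupta 2018). We know of no published hardness result for NAMI or NAMI-HTE.

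This work shows that combining a marginal effect with heterogeneity creates a computational barrier. We obtain (i) the optimal worst-case approximation guarantee for the ordinal probit model with normal covariate margins, (ii) hardness of the sign of the estimated effect in that model, and (iii) exponentially many well-separated local maxima for ordinal outcomes under every link.

The cause is that the marginal model gives the latent outcome the same variance in both arms. When the regression coefficients are shared, this is a normalization. When they differ, it can force the coefficients of one arm to be as long as the data permit. Maximizing a norm over a polytope is NP-hard (Bodlaender et al. 1990), even approximately (Brieden 2002), and our reductions build on that idea. The additional work lies in controlling the cutpoints, the residual variances and the covariance matrix of the covariates, any of which could absorb the constraint.

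Section 2 shows the mechanism with three covariates. Section 3 defines the model and states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Motivating example

Consider a trial with three outcome categories and covariates $T$, $A$ and $V$, distributed identically in both arms. The covariate $T$ takes the values $-1,0,1$ with frequencies $8/25,\,9/25,\,8/25$. Independently, $A$ takes these values with frequencies $1/5,\,3/5,\,1/5$. Finally, $V$ is the indicator of $A=0$.

Under control, patients with $T=-1$ are split between categories 1 and 2, and those with $T=1$ between categories 2 and 3. All others fall in category 2. Under treatment, $A$ takes the role of $T$. The splits are chosen so that the outcome frequencies are 10%, 80% and 10% in both arms. The unadjusted effect is therefore zero.

We argue informally here. To reproduce these data, a latent normal model must have almost no residual noise and must place the split groups on the cutpoints. On a scale with cutpoints $\pm1$, the linear predictors are $T$ under control and $A+cV$ under treatment. The outcomes only require $-1\le c\le1$. The marginal model also requires equal variances:

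$$\frac{10+6c^2}{25}=\frac{16}{25}.$$

Only $c=1$ and $c=-1$ remain. The corresponding marginal effects on the probit scale are $3/4$ and $-3/4$, and by symmetry they fit equally well.

The marginal constraint has turned a free coefficient into a binary choice. With many covariates, such choices can be linked so that a good fit solves a satisfiability problem.

## 3. Methods

### 3.1 Model and likelihood

We observe treatment indicators $w_i\in\{0,1\}$, covariates $x_i\in\mathbb Q^p$ and outcomes $y_i\in\{1,\dots,K\}$ for $n$ patients. Both $n$ and $p$ are part of the input. Let $\bar x$ and $\hat S$ be the pooled empirical mean and covariance of the covariates, with $\hat S$ nonsingular.

For a continuous, strictly increasing distribution function $G$ on $\mathbb R$, the marginal model is

$$\mathbb P(Y\le k\mid W=w)=G(\vartheta_k-\tau w),\qquad \vartheta_1<\dots<\vartheta_{K-1}.$$

Put $z_{kw}=\Phi^{-1}\{G(\vartheta_k-\tau w)\}$. With normal covariate margins, NAMI-HTE states that $X\sim\mathcal N(\mu,S)$ in both arms and

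$$\mathbb P(Y\le k\mid x,w)=\Phi\!\left(\frac{z_{kw}-\beta_w^\top(x-\mu)}{\sigma_w}\right),\qquad \sigma_w^2+\beta_w^\top S\beta_w=1,\quad \sigma_w>0. \tag{1}$$

In the notation of Wüthrich and Hothorn (2026), $\omega^{(w)}_{JJ}=1/\sigma_w$ and $\omega^{(w)}_{Jj}=-S_{jj}^{1/2}\beta_{wj}/\sigma_w$. NAMI is the submodel $\beta_0=\beta_1$. The unadjusted model is $\beta_0=\beta_1=0$.

Writing $\theta$ for all parameters, the joint log-likelihood is $\ell(\theta)=\text{const}-nR(\theta)$, where

$$R(\theta)=\mathrm{KL}_X-\frac1n\sum_{i=1}^n\log\mathbb P_\theta(Y=y_i\mid x_i,w_i),\qquad \mathrm{KL}_X=\mathrm{KL}\{\mathcal N(\bar x,\hat S)\,\|\,\mathcal N(\mu,S)\}. \tag{2}$$

We call $-\log\mathbb P_\theta(Y=y_i\mid x_i,w_i)$ the loss of patient $i$. Let $R_0$ be the infimum of $R$ over the unadjusted model. The attainable gain per patient is

$$\Gamma=R_0-\inf_\theta R(\theta),\qquad 0\le\Gamma\le\log K. \tag{3}$$

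The upper bound holds because $R\ge0$ and the unadjusted model can give each category probability $1/K$.

Normal margins correspond to linear covariate transformations. Where stated, we also allow Bernstein polynomials on $[0,1]$ with nondecreasing coefficients and any fixed order $M\ge1$. The linear case is $M=1$.

A data set is called *matched* if its arms have the same empirical joint distribution of the covariates and the same outcome frequencies. Matched data have no baseline imbalance, and the marginal model describes them with $\tau=0$.

### 3.2 Specifications that can be fitted efficiently

**Lemma 1.** *Reduction to concave problems.*

*Assume normal covariate margins. If $G=\Phi$ and $\beta_0=\beta_1$, maximizing $\ell$ reduces to one ordinal probit regression. If $K=2$, then for every $G$ and unrestricted $\beta_0,\beta_1$ it reduces to two binary probit regressions.*

The first statement is the ordinal form of an observation of Dandl and Hothorn (2026). Keeping the predictive effects but leaving the two outcome margins unrelated also gives a concave problem, namely one ordinal probit regression per arm.

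For a normal outcome, where $\tau$ is Cohen's $d$, NAMI-HTE reads

$$Y\mid x,w\sim\mathcal N(m_w+g_w^\top x,\;v_w),\qquad v_0+g_0^\top Sg_0=v_1+g_1^\top Sg_1. \tag{4}$$

The constraint is not convex, but without censoring it can be handled.

**Lemma 2.** *Uncensored normal outcomes.*

*In model (4) with normal covariate margins, suppose the data are rational and uncensored and each arm has a positive residual sum of squares. Then $\sup\ell/n$ can be computed to within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

### 3.3 Ordinal outcomes

**Theorem 1.** *The best possible approximation guarantee.*

*Let $G=\Phi$ and assume normal covariate margins. Fix $K\ge3$, a rational $\pi\in(0,1)$ and $0<\varepsilon<(\pi/2)\log K$. For matched data sets with a proportion $\pi$ of control patients, it is NP-hard to distinguish*

$$\Gamma\ge\pi\log K-\varepsilon\qquad\text{from}\qquad\Gamma\le\varepsilon.$$

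Suppose that P ≠ NP. Taking $\pi=1/2$ shows that no polynomial-time procedure always recovers even 1% of the attainable gain in a 1:1 trial. Letting $\pi$ approach one shows that the error bound $\log K$, which the unadjusted fit achieves by (3), cannot be replaced by a smaller constant.

An analyst may care about $\hat\tau$ and not about the value of the likelihood. This does not remove the difficulty. Call $\theta$ a *$c$-maximizer* if $\ell(\theta)\ge\sup\ell-cn$.

**Theorem 2.** *The sign of the estimated marginal effect.*

*Let $G=\Phi$ and fix $K\ge3$, $M\ge1$ and $\Delta>0$. There is $c>0$ with the following property. Consider matched 1:1 data sets with covariate values in $\{0,1\}$ for which a maximum likelihood estimate exists, and for which either all $c$-maximizers have $\tau\ge\Delta$ or all have $\tau\le-\Delta$. If a polynomial-time algorithm decides which alternative holds, then P = NP.*

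The next result does not depend on the link, so it includes the marginal proportional odds model.

**Theorem 3.** *Hardness and multimodality for every link.*

*Fix $G$, $K\ge3$ and $M\ge1$. There is $c>0$ such that the following holds for matched 1:1 data sets with covariate values in $\{0,1\}$ for which a maximum likelihood estimate exists.*

*(a) Unless P = NP, no polynomial-time algorithm always returns a $c$-maximizer.*

*(b) For infinitely many $p$, there is such a data set with $n=O(p)$ whose log-likelihood has at least $2^{cp}$ local maxima. Every continuous path between two of these maxima descends at least $cn$ below both.*

Replicating a data set leaves (2) unchanged. These phenomena therefore persist when the number of patients per covariate is large.

### 3.4 Censored outcomes

**Theorem 4.** *Hardness under censoring.*

*(a) Theorem 3 holds for interval-censored event times under a marginal Weibull model, or a marginal Cox model with a Bernstein baseline, even if all patients are examined at the same two times.*

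*(b) For model (4) with normal covariate margins and right-censored outcomes, there is $c>0$ such that no polynomial-time algorithm always returns a $c$-maximizer, unless P = NP.*

Comparison with Lemma 2 shows that right-censoring alone makes the model for Cohen's $d$ intractable.

## 4. Discussion

Under a probit link and normal covariate margins, a marginal effect for an ordinal outcome can be estimated by concave maximization, and so can arm-specific covariate effects. Estimating both in one likelihood is NP-hard with two arms and three categories. In the worst case over allocation ratios, the unadjusted fit already has the best additive guarantee available in polynomial time, unless P = NP. Theorem 3(b) needs no complexity assumption. It rules out any continuous reparameterization that would make the log-likelihood concave for all data sets.

These are worst-case results with a growing number of covariates. In Theorems 1–3 the data agree with the marginal outcome model, but not with the joint model. Theorem 1 uses a small fraction of outlying covariate values. Theorems 2–4 enter two-valued covariates through continuous margins. Nothing here suggests that the acupuncture analysis of Wüthrich and Hothorn (2026), which has five covariates, missed its maximum. The randomization test of Wüthrich, Baillie and Dandl (2026) fits a null model without predictive effects, so the lower bounds do not apply to it.

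With normal covariate margins, a fitted ordinal model can be checked. The maximized covariate log-likelihood plus the maximized log-likelihoods of the two arm-wise probit regressions bounds $\sup\ell$ from above. A fit close to this bound is certified to be nearly optimal.

Three questions remain open: the best additive constant under 1:1 allocation, which lies between $\tfrac12\log K$ and $\log K$; the complexity of the Cox specification under right-censoring alone; and the complexity for data drawn from the model when $p$ is proportional to $n$.

## A. Proof of Lemmas 1 and 2

We first record three facts used throughout.

First, Kullback–Leibler divergence decreases under marginalization. For $b\ne0$ and $v=b^\top\hat Sb/b^\top Sb$, this gives

$$2\,\mathrm{KL}_X\ge v-1-\log v+\frac{\{b^\top(\bar x-\mu)\}^2}{b^\top Sb}. \tag{5}$$

Second, starting from $\mathcal N(\bar x,\hat S)$, we may change the normal law of two linearly independent linear forms while keeping the conditional law of $X$ given them. Then $\mathrm{KL}_X$ equals the divergence between the two bivariate laws.

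Third, for an interval $I$ and a standard normal $\zeta$,

$$-\log\mathbb P(m+\nu\zeta\in I)\ge\frac{\operatorname{dist}(m,I)^2}{2\nu^2}. \tag{6}$$

**Proof of Lemma 1.** Put $b_w=\beta_w/\sigma_w$. For fixed $S$, this vector ranges over all of $\mathbb R^p$, and (1) becomes

$$\mathbb P(Y\le k\mid x,w)=\Phi(c_{kw}-b_w^\top x),\qquad c_{kw}=a_wz_{kw}+b_w^\top\mu,\qquad a_w^2=1+b_w^\top Sb_w. \tag{7}$$

If $G=\Phi$ and $b_0=b_1$, the $c_{k0}$ form an arbitrary increasing sequence and $c_{k1}-c_{k0}$ is an arbitrary constant. If $K=2$, the pair $(c_{10},c_{11})$ is arbitrary. In both cases the family of conditional distributions does not depend on $(\mu,S)$. Hence $(\mu,S)=(\bar x,\hat S)$ is optimal, and the remaining probit log-likelihoods are concave (Pratt 1981). ∎

**Proof of Lemma 2.** We use the following result of Grigoriev and Pasechnik (2005). For a rational quadratic map $Q:\mathbb R^N\to\mathbb R^k$ and a rational polynomial $P$, with $k$ and $\deg P$ fixed, one can decide in polynomial time whether $P\circ Q$ has a real zero. Slack variables and sums of squares extend this to a fixed number of equations and weak inequalities.

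Profile out $\mu,m_0,m_1$. Let $E_w(g)$ be the empirical variance of $y-g^\top x$ in arm $w$, let $E_w^*>0$ be its minimum, and let $\pi_w$ be the proportion of patients in that arm.

Choose a plane containing $g_0$ and $g_1$, with a basis $f_1,f_2$ that is orthonormal for $\hat S$ and orthogonal for $S$. (For $p=1$, use one vector.) Write $\lambda_k=f_k^\top Sf_k$ and $g_w=\sum_k\alpha_{wk}f_k$. By the first two facts, the problem is, up to a known constant, to minimize

$$\frac12\sum_k\Big(\log\lambda_k+\frac1{\lambda_k}-1\Big)+\sum_w\frac{\pi_w}2\Big(\log\frac{v_w}{E_w^*}+\frac{E_w(g_w)}{v_w}-1\Big).$$

The constraints are orthonormality and equality of $v_w+\sum_k\lambda_k\alpha_{wk}^2$ across arms.

Each bracket is nonnegative, and the value at the unadjusted fit is polynomially bounded in the input length. We may therefore confine the four logarithms to intervals of polynomial length. Cover the range of $(\lambda_1,\lambda_2,v_0,v_1)$ by polynomially many rational boxes on which each logarithm varies by at most $\varepsilon/4$. On each box, replace the logarithms by rational constants.

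After clearing denominators, whether the remaining objective is at most a given number is a question of the type above. Indeed, it involves only a fixed number of scalars and of linear and quadratic forms in $(f_1,f_2)$. Bisection on each box completes the proof. ∎

## B. Triple systems

A *triple system* is a list of three-element subsets of $\{1,\dots,m\}$ that covers this set. An assignment $s\in\{0,1\}^m$ satisfies a triple $Q$ if $\sum_{j\in Q}s_j=1$. It is a *solution* if it satisfies all triples. We write $\mathbb E_j$ for the average over a uniform member $j$ of a uniform triple. Every solution has $\mathbb E_js_j=1/3$.

Any Boolean constraint of bounded arity can be expressed by a bounded number of triples with fresh auxiliary variables (Schaefer 1978). The standard gadgets are as follows:

- The triples $\{a,b,c\},\{a,b,d\},\{a,c,d\}$ force $b=0$.
- With $b=0$, the triple $\{x,\bar x,b\}$ forces $\bar x=1-x$.
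- The triples $\{\bar x,a',b'\},\{b',y,c'\},\{c',d',\bar z\}$ can be satisfied exactly when $x\vee y\vee z$ holds.

The PCP theorem (Arora et al. 1998) gives a polynomial-time map from formulas to 3-CNF formulas that preserves satisfiability. If the input is unsatisfiable, every assignment violates a fixed positive fraction of the output clauses. We obtain two statements, for some $\varepsilon_0>0$.

**(T1)** It is NP-hard to distinguish triple systems that have a solution from those in which every assignment violates at least a fraction $\varepsilon_0$ of the triples.

**(T2)** From two formulas $F_0,F_1$ one can construct in polynomial time a triple system with a distinguished variable $s_*$ and the following property. If $F_b$ is satisfiable and $F_{1-b}$ is not, then the system has a solution, and every assignment violating less than a fraction $\varepsilon_0$ of the triples has $s_*=b$.

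For (T2), apply the PCP map to both formulas and equalize their numbers of clauses by repetition. Add the literal $s_*$ to each clause from $F_0$ and its negation to each clause from $F_1$. Then convert to triples.

If one can tell in polynomial time which of two formulas is satisfiable whenever exactly one is, then P = NP (Even, Selman and Yacobi 1984). To see this, fix the variables of a formula one at a time, each time asking which of the two restrictions is satisfiable. Satisfiability is preserved at every step.

## C. Proof of Theorem 1

### Construction

Start from a system as in (T1) and put $\rho=1-\varepsilon_0/2$. In the negative case of (T1),

$$u\ge0\ \text{ and }\ \sum_{j\in Q}u_j\le h\ \text{ for all triples } Q\quad\Longrightarrow\quad 3\,\mathbb E_ju_j^2\le\rho h^2. \tag{8}$$

By homogeneity it suffices to check $h=1$. Then $\sum_{j\in Q}u_j^2\le\max_{j\in Q}u_j\le1$, and the maximum is at most $1/2$ on each triple violated by $s_j=1\{u_j>1/2\}$. We amplify this gap by substituting the system into itself $r$ times.

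Fix a small rational $\eta>0$ and an even integer $r$, both chosen below. Let $q_k=\Phi^{-1}(k/K)$. Choose rationals $t_k\in(q_{k-1},q_k)$ with $t_{K+1-k}=-t_k$, and put $k^\circ=\lceil K/2\rceil$, so that $1<k^\circ<K$.

The covariates are a scalar $T$ and a vector $U$ indexed by the words $\alpha$ of length at most $r$ over $\{1,\dots,m\}$. Let $e_\alpha$ denote the unit vectors. Both arms contain the following rows. The two signs are equally frequent, and unlisted covariates are zero.

| Type | Covariates | Frequency | Control outcome | Treated outcome |
|---|---|---|---|---|
| Bulk | $T=t_k$, with $k$ uniform | $1-4\eta$ | $k$ | uniform on $1,\dots,K$ |
| Scale | $T=\pm\Lambda$ | $\eta$ | $K$ for $+$, $1$ for $-$ | $k^\circ$ |
| Leaf | $U=\pm3^{r/2}\Lambda e_\alpha$ | $\eta$ | $k^\circ$ | $K$ for $+$, $1$ for $-$ |
| Equation | $U=\pm\Lambda(\sum_{j\in Q}e_{\alpha j}-e_\alpha)$ | $\eta$ | $k^\circ$ | $k^\circ$ |
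| Root | $U=\pm e_\emptyset$ | $\eta$ | $k^\circ$ | $k^\circ$ |

In leaf rows, $\alpha$ has $r$ independent letters, each distributed as under $\mathbb E_j$. In equation rows, $(\alpha,Q)$ is uniform over words shorter than $r$ and triples.

These frequencies can be realized exactly with polynomially many patients. By replication we may assume that $n$ exceeds any given constant, and we set $\Lambda=n$. The data are matched and $\bar x=0$. The rows span the covariate space, so $\hat S$ is nonsingular. Moreover, $R_0$ is the entropy of the outcome frequencies, and hence

$$(1-4\eta)\log K\le R_0\le\log K.$$

We use the parameterization (7). The letter $C$ denotes constants depending only on $K$ and $\pi$.

### The system has a solution

Let $s$ be a solution, and take $\mu=0$, $S=\hat S$ and $\tau=0$.

- Under control, use the predictor $BT$ and the cutpoints $Bq_k$, where $B\ge1$.
- Under treatment, use the predictor $u^\top U$ with $u_\alpha=\lambda\prod_is_{\alpha_i}$, and the cutpoints $q_k$.

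The treated predictor vanishes on equation rows, and $a_1^2=1+\lambda^2\eta(\Lambda^2+1)$. These choices belong to the model if $B/a_0=1/a_1$, that is, if

$$a_1^2=B^{-2}+\operatorname{Var}T=\eta\Lambda^2+O(1).$$

For large $n$, this holds with some $\lambda\in[1/2,2]$.

As $B\to\infty$, the control loss tends to zero on bulk and scale rows, and to at most $\log2$ elsewhere. The treated loss is at most $\log K$, except on root rows, where it is at most $C$. Thus $\inf R\le(1-\pi)\log K+C\eta$, and $\Gamma\ge\pi\log K-C\eta$.

### Every assignment violates a fraction $\varepsilon_0$ of the triples

It suffices to consider $\theta$ with $R(\theta)\le\log K$. By (5), $b^\top Sb$ and $b^\top\hat Sb$ then agree up to a factor $C$, for every $b$.

*Step 1: the treated predictor has small variance.* Every outcome occurs at every bulk row of the treated arm, so all model probabilities there are at least $1/C$. Hence the treated cutpoints and the treated coefficient of $T$ are bounded by $C$, and

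$$c_{K-1,1}-c_{11}\ge1/C. \tag{9}$$

Let $u$ be the $U$-part of $b_1$. Define $N_l=(3^l\,\mathbb E u_\alpha^2)^{1/2}$, where the average is over words with $l$ independent letters. By (6), the rows with outcome $k^\circ$ contribute at most $C$ to the mean of $(b_1^\top x)^2$. Therefore

$$\eta u_\emptyset^2\le C,\qquad a_1^2\le C+C\eta\Lambda^2N_r^2.$$

No patient has loss above $n\log K$. So, with $\delta=C\sqrt n/\Lambda=C/\sqrt n$, inequality (6) gives

$$u_\alpha\ge-\delta\quad\text{for words of length }r,\qquad \Big|\sum_{j\in Q}u_{\alpha j}-u_\alpha\Big|\le\delta\quad\text{for shorter words}.$$

Backward induction yields $u_\alpha\ge-4^{r-|\alpha|}\delta$. The positive parts thus satisfy $\sum_{j\in Q}u^+_{\alpha j}\le u_\alpha^++4^r\delta$. Define $N_l^+$ like $N_l$, using $u^+$. By (8) and Minkowski's inequality,

$$N^+_{l+1}\le\sqrt\rho\,\big(N_l^++3^{l/2}4^r\delta\big).$$

It follows that $N_r\le\rho^{r/2}|u_\emptyset|+O_r(\delta)$. For $n$ large in terms of $r$, we conclude that

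$$a_1\le C\Lambda\rho^{r/2}. \tag{10}$$

*Step 2: the control arm cannot use $T$.* Let $b$ be the control coefficient of $T$. The scale rows give $a_0\ge\sqrt\eta\,\Lambda|b|/C$. Because $G=\Phi$, the ratio $(c_{K-1,w}-c_{1w})/a_w$ is the same in both arms. By (9) and (10),

$$c_{K-1,0}-c_{10}\ge\sqrt\eta\,\rho^{-r/2}|b|/C\ge|b|/\eta,$$

where we choose $r$ large enough for the last inequality.

The control bulk rows with outcomes $1$ and $K$ have bounded loss. This implies $c_{K-1,0}-c_{10}\le C(1+|b|)$. For small $\eta$, the two bounds give $|b|\le C\eta$.

*Step 3: there is almost no gain.* The $K$ probabilities assigned to the observed outcomes of the control bulk rows now sum to at most $1+C\eta$. By the inequality of arithmetic and geometric means, their average loss is at least $\log K-C\eta$. The average loss on treated bulk rows is at least $\log K$, because the outcome there is uniform. All other terms in (2) are nonnegative. Thus $R(\theta)\ge\log K-C\eta$, and $\Gamma\le C\eta$.

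Choosing $\eta$ with $C\eta\le\varepsilon$ proves the theorem. ∎

## D. Proof of Theorems 2–4

### Construction

Given a triple system, fix a rational $\kappa\in[0,1)$. When $\kappa>0$, assume that $G=\Phi$ and that the system has a distinguished variable $s_*$.

The covariates form two empirically independent blocks, $U\in\{0,1\}^m$ and $T\in\{0,1\}^3$. Their frequencies are the same in both arms, which have equal size.

| Block | Type | Value | Frequency |
|---|---|---|---|
| $U$ | lower | $0$ | $(1-\kappa)/6$ |
| $U$ | upper | indicator of a uniform triple | $(1-\kappa)/3$ |
| $U$ | inner | $e_j$, with $j$ as under $\mathbb E_j$ | $(1-\kappa)/2$ |
| $U$ | inner | $e_*$ | $\kappa$ |
| $T$ | lower | $0$ | $(1-\kappa^2)/2$ |
| $T$ | upper | uniform vector with two ones | $(1-\kappa^2)/2$ |
| $T$ | inner | uniform unit vector | $\kappa^2$ |

The type of a row is that of $U$ under treatment and that of $T$ under control. Inner rows have outcome 2. Lower rows are split between outcomes 1 and 2, and upper rows between outcomes 2 and 3. Within each arm and type the split is constant. It is chosen so that outcomes 1 and 3 each have frequency $(1-\kappa)/12$ in each arm.

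The data are matched, $\hat S$ is nonsingular, and $n$ can be taken proportional to the number of triples.

Let $H$ be the empirical conditional entropy of $Y$ given $(X,W)$, which depends only on $\kappa$. Then $D=R-H$ is the sum of $\mathrm{KL}_X$ and the mean divergence between the empirical and fitted conditional outcome distributions. Put

$$t=\frac{\kappa}{\sqrt{1-\kappa^2}},\qquad d_w=z_{2w}-z_{1w},\qquad \nu_w=\frac{\sigma_w}{d_w},\qquad L_w(x)=\frac{\beta_w^\top(x-\mu)-z_{1w}}{d_w}.$$

In these units the latent outcome is $L_w+\nu_w\zeta$, and its first two cutpoints are $0$ and $1$. Let $u=u(\theta)$ be the coefficient vector of $U$ in $L_1$.

### Good fits and solutions

**Lemma 3.** *A good fit determines an almost satisfying assignment.*

*For each $\varepsilon>0$ there is $c>0$, independent of the triple system, with the following property. If $D(\theta)\le4c$, then some assignment $s$ violates at most a fraction $\varepsilon$ of the triples and satisfies $\mathbb E_j|u_j-s_j|\le\varepsilon$. If $\kappa>0$, it also satisfies $|\tau-(2s_*-1)t|\le\varepsilon$.*

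*Proof.* Consider any sequence of systems and parameters with $D\to0$. Means and variances below are empirical.

Each arm has a lower row whose divergence tends to zero. At that row, $\Phi(-L_w/\nu_w)$ tends to a number in $(0,1)$, while $\Phi\{(1-L_w)/\nu_w\}\to1$. Hence $\nu_w\to0$. The mean loss is bounded, so (6) shows that, in mean square,

$$L_w\to0\text{ on lower rows},\qquad L_w\to1\text{ on upper rows},\qquad \operatorname{dist}(L_w,[0,1])\to0\text{ on inner rows}. \tag{11}$$

On treated lower rows, $U=0$ and $T$ has its full distribution. Thus $L_1-u^\top U\to0$ in mean square over all rows. In the same way, $L_0-g^\top T\to0$, where $g$ is the coefficient vector of $T$ in $L_0$. The control upper rows force $g_a+g_b\to1$ for all $a\ne b$, so each $g_a\to1/2$. Consequently,

$$\mathbb EL_0\to\tfrac12,\qquad \operatorname{Var}L_0\to\tfrac14(1-\kappa^2). \tag{12}$$

Let $\bar u$ be $u$ with each entry clipped to $[0,1]$. The inner rows give $\mathbb E_j(u_j-\bar u_j)^2\to0$ and $\kappa(u_*-\bar u_*)^2\to0$. On upper rows, the mean square of $(u-\bar u)^\top U$ is at most $9\,\mathbb E_j(u_j-\bar u_j)^2$. Hence $L_1-\bar u^\top U\to0$ in mean square, and the upper rows give $\mathbb E_j\bar u_j\to1/3$.

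Using the identity $\operatorname{Var}L=\mathbb EL\,(1-\mathbb EL)-\mathbb E\{L(1-L)\}$, we obtain

$$\begin{aligned}\mathbb EL_1&=\tfrac12+\kappa(\bar u_*-\tfrac12)+o(1),\\ \operatorname{Var}L_1&=\tfrac14(1-\kappa^2)-\kappa(1-\kappa)\,\bar u_*(1-\bar u_*)-\tfrac12(1-\kappa)\,\mathbb E_j\bar u_j(1-\bar u_j)+o(1).\end{aligned} \tag{13}$$

By (11), both variances stay away from zero. By (5) and the variance constraint in (1),

$$1=d_w^2\{\nu_w^2+(1+o(1))\operatorname{Var}L_w\},\qquad \beta_w^\top(\bar x-\mu)\to0.$$

Therefore

$$d_w=(\operatorname{Var}L_w)^{-1/2}+o(1),\qquad z_{1w}=-d_w\,\mathbb EL_w+o(1). \tag{14}$$

We claim that $d_1-d_0\to0$. For $G=\Phi$, the two are equal. For $\kappa=0$ and general $G$, (12)–(14) give $d_0\to2$ and

$$z_{11}-z_{10}=1-d_1/2+o(1),\qquad z_{21}-z_{20}=d_1/2-1+o(1).$$

The marginal model moves both cutpoints in the same direction, so $d_1\to2$. This proves the claim.

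It follows that $\operatorname{Var}L_1-\operatorname{Var}L_0\to0$, so both subtracted terms in (13) vanish in the limit. Round $\bar u$ to the nearest assignment $s$. Then $\mathbb E_j|u_j-s_j|\to0$. The mean of $|\sum_{j\in Q}s_j-1|$ over triples also tends to zero, and it bounds the fraction violated.

Finally, for $\kappa>0$ we have $\bar u_*-s_*\to0$, and (14) gives $\tau=z_{10}-z_{11}=(2s_*-1)t+o(1)$. ∎

**Lemma 4.** *A solution determines a good fit.*

*For each $\varepsilon>0$ and each solution $s$, there is $\theta$ with $D(\theta)\le\varepsilon$ and $\max_j|u_j-s_j|\le\varepsilon$. At every row, all $K$ fitted probabilities exceed a positive constant that does not depend on the system or on $s$.*

*Proof.* For small $\xi>0$, put $\nu_0=\nu_1=\xi^2$ and $\tilde u_j=(1-3\xi)s_j+\xi$. Every triple sum of $\tilde u$ equals one, and all entries lie in $[\xi,1-2\xi]$.

Start from $L_1=\tilde u^\top U$ and $L_0=(T_1+T_2+T_3)/2$, with cutpoints $0,1,\dots,K-2$. Change the intercept and overall scale of each predictor by $O(\xi^2)$, so that $\mathbb P(Y=1)$ on lower rows and $\mathbb P(Y\ge3)$ on upper rows equal their empirical values. The conditional divergences then tend to zero uniformly as $\xi\to0$.

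Put $d=2/\sqrt{1-\kappa^2}$, $m_0=1/2$ and $m_1=1/2+\kappa(s_*-1/2)$. Under $\mathcal N(\bar x,\hat S)$, the two predictors are independent, with means $m_w+O(\xi)$ and variances $d^{-2}+O(\xi)$. By the second fact of Appendix A, we can choose $(\mu,S)$ so that the means are exactly $m_w$, the variances are exactly $d^{-2}-\xi^4$, and $\mathrm{KL}_X\to0$ uniformly.

These choices give (1) with $\sigma_w=d\xi^2$ and $z_{kw}=d(k-1-m_w)$. For $G=\Phi$, the cutpoints obey the marginal model with $\tau=d(m_1-m_0)$. For $\kappa=0$, they obey it with $\tau=0$ under every link.

Now fix $\xi$ small. The predictors are uniformly bounded on the data, which gives the lower bound on the probabilities. ∎

### Existence of the maximum and Bernstein margins

Given $\varepsilon$, take $c$ from Lemma 3. At every covariate row in each arm, replace a small rational fraction $\eta$ of the outcome distribution by the uniform distribution on $\{1,\dots,K\}$. The data remain matched. Let $R_\eta$ be their criterion (2).

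We have $R_\eta\ge(1-\eta)R$ everywhere, and $R_\eta\le R+O(\eta)$ at the parameters of Lemma 4. Apply that lemma with tolerance $\min(\varepsilon,c/2)$. A constant $\eta$ can then be chosen so that:

- **(P1)** Every solution $s$ gives a parameter with $R_\eta\le H+c$ and $\max_j|u_j-s_j|\le\varepsilon$.
- **(P2)** Every parameter with $R_\eta\le H+3c$ satisfies the conclusions of Lemma 3.

The sublevel sets of $R_\eta$ are compact. Indeed, on such a set $(\mu,S)$ stays in a compact set with $S$ nonsingular, and all fitted probabilities are bounded below. The rows span the covariate space affinely, so the $b_w$ and $c_{kw}$ in (7) are bounded and consecutive cutpoints stay apart. This confines all remaining parameters. In particular, a maximum likelihood estimate exists.

Now allow Bernstein transformations. A transformation with positive likelihood has the form $h_j=h_j(0)+\{h_j(1)-h_j(0)\}f_j$. Here $f_j$ ranges over a compact set of polynomials with $f_j(0)=0$ and $f_j(1)=1$.

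On data in $\{0,1\}$, the log-likelihood equals that for linear transformations plus $\sum_{i,j}\log f_j'(x_{ij})$. The added term involves no other parameter and attains a finite maximum. It therefore suffices to treat $M=1$.

### Proof of Theorem 2

Choose $\kappa$ with $t\ge\Delta+1$, and choose $\varepsilon<\min(\varepsilon_0,1)$. Apply the construction to the system in (T2), and suppose that only $F_b$ is satisfiable.

By (P1), every $c$-maximizer has $R_\eta\le H+2c$. By (P2) and (T2), it has $|\tau-(2b-1)t|\le\varepsilon$. The data thus satisfy the promise of the theorem, and the sign of $\tau$ reveals $b$. By Appendix B, deciding this sign in polynomial time implies P = NP. ∎

### Proof of Theorem 3

Take $\kappa=0$ and $\varepsilon$ small.

(a) Apply the construction to a system from (T1). Given a $c$-maximizer, rescale the $U$-part of $\beta_1$ so that its average triple sum is one, and round at $1/2$.

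If the system has a solution, (P1) and (P2) show that the rescaled vector is $(1+O(\varepsilon))u$. The rounded assignment then violates a fraction $O(\varepsilon)<\varepsilon_0$ of the triples. In the negative case no such assignment exists. Counting violated triples therefore decides (T1).

(b) We use the clustering of approximate codewords, a familiar property of low-density parity-check codes (Mézard and Montanari 2009). Expander codes (Sipser and Spielman 1996) provide $\alpha>0$ and, for infinitely many $N$, a system of $O(N)$ parity checks of bounded arity on $N$ bits with two properties:

- There are at least $2^{N/2}$ codewords.
- A word at Hamming distance $h\le\alpha N$ from a codeword violates at least $h$ checks.

In particular, distinct codewords are more than $\alpha N$ apart. Convert the checks to triples and apply the construction. Both $p$ and $n$ are of order $N$.

For a codeword $y$, define the continuous function

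$$\delta_y(\theta)=\frac1N\sum_{j=1}^N|u_j(\theta)-y_j|,$$

where the sum runs over the code bits. Let $\mathcal S=\{R_\eta\le H+3c\}$. By (P2), for each $\theta\in\mathcal S$ the code part of $u$ is within $O(\varepsilon)$, in this distance, of a word violating $O(\varepsilon N)$ checks. For small $\varepsilon$, the second property therefore excludes $\delta_y=\alpha/2$ on $\mathcal S$.

The sets $\mathcal S_y=\mathcal S\cap\{\delta_y<\alpha/2\}$ are thus compact, relatively open in $\mathcal S$ and pairwise disjoint. By (P1), the minimum of $R_\eta$ on each of them is at most $H+c$. Each minimizer is a local maximum of $\ell$. A path between two such minimizers must leave $\mathcal S$, and so descends at least $2cn$ below both. Decreasing $c$ so that $cp\le N/2$ completes the proof. ∎

### Proof of Theorem 4

(a) With examinations at two times $t_1<t_2$, the observation is ordinal with three categories. Its cutpoints are the values of the baseline transformation at $t_1$ and $t_2$. In both models these can be any increasing pair. Theorem 3 applies with $K=3$ and $G$ the inverse complementary log-log function.

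(b) Use the covariates above with $\kappa=0$, and fix a small rational $\xi>0$. Give lower rows the outcomes $\pm\xi^2$ and upper rows the outcomes $1\pm\xi^2$, with both signs equally frequent. Censor inner rows on the right at $0$.

In (4), write $L_w$ for the conditional mean and $\nu_w^2=v_w$. Up to a constant, $-\ell/n$ equals a quantity $D$, the sum of $\mathrm{KL}_X$ and the average of the following nonnegative terms:

- $\mathrm{KL}\{\mathcal N(0,\xi^4)\,\|\,\mathcal N(L_w,\nu_w^2)\}$ on lower rows;
- $\mathrm{KL}\{\mathcal N(1,\xi^4)\,\|\,\mathcal N(L_w,\nu_w^2)\}$ on upper rows;
- $-\log\Phi(L_w/\nu_w)$ on inner rows.

Suppose that $\xi\to0$ and $D\to0$ along a sequence of systems. Then $\nu_w\to0$, and the first two limits in (11) hold. As before, $L_1-u^\top U\to0$ in mean square.

By (6), the censored rows give $\mathbb E_j(u_j^-)^2\to0$. For $j\in Q$,

$$(u_j-1)^+\le\Big|\sum_{k\in Q}u_k-1\Big|+\sum_{k\in Q}u_k^-,$$

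so the third limit in (11) holds as well. Equations (12) and (13) follow as before. The constraint in (4), together with (5), gives $\operatorname{Var}L_1-\operatorname{Var}L_0\to0$. Hence there is $c>0$ such that the conclusion of Lemma 3 holds whenever $\xi\le c$ and $D\le2c$.

Conversely, suppose the system has a solution. Take $L_1=\tilde u^\top U$, $L_0=(T_1+T_2+T_3)/2$ and $\nu_w=\xi^2$, and adjust $S$ as in Lemma 4. Then $D\to0$ uniformly as $\xi\to0$.

Fix $\xi\le c$ so small that this value of $D$ is at most $c$. Every $c$-maximizer then has $D\le2c$, and the rounding procedure of Theorem 3(a) decides (T1). ∎
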